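\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{algorithm, algorithmic}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,amssymb,enumerate,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\z{\mathbf{z}}
\def\one{\mathbf{1}}
\def\e{\mathbf{e}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
Dropping Multiplier Consensus Gives an Exponential Saving in Communication
for GNEPs with Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed algorithms for Generalized Nash Equilibrium Problems (GNEPs) usually seek the variational equilibrium, at which the agents' multipliers agree. We show that this requirement is exponentially expensive. In every strongly monotone game with sparse convex capacity constraints, the agents can get within distance $\varepsilon$ of an exact equilibrium in $O(\log^{7/2}(1/\varepsilon))$ rounds of local communication. The bound is independent of the size and diameter of the network and needs no rank condition or constraint qualification. On the same class, every algorithm for the variational equilibrium needs $\Omega(1/\varepsilon)$ rounds. The computed equilibrium can also be placed within any distance $\theta$ of the variational one at an extra cost of order $1/\theta$, which is optimal up to logarithmic factors.
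\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
In a Generalized Nash Equilibrium Problem (GNEP), self-interested agents must respect common constraints. These are often capacities: users share links, firms share markets, and consumers share power lines. Such games usually have many Generalized Nash Equilibria (GNEs). Most distributed methods compute the variational one (v-GNE), at which all agents attach the same multiplier to each constraint.

Yin, Hong and Elia \cite{yhe} and Yin \cite{yin} proposed to give up this agreement, and to accept any GNE, in order to communicate less. The saving they identify is a factor of three per iteration. This leaves a basic question. Is a general GNE intrinsically cheaper to reach than the v-GNE, and if so, by how much?

We answer this question for capacity constraints. Let $\kappa$ be the condition number of the game, let $d$ bound the sparsity of the constraints, and let $a$ bound the ratio of two slopes in one constraint. Distances are measured in the root-mean-square norm. For every $\theta\in(0,1]$ we construct an exact GNE within $\theta$ of the v-GNE, which the agents approximate to accuracy $\varepsilon$ in
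\begin{equation}\label{eq:main}
O\Big(\frac{a\,d^{2}\kappa^{3}}{\theta}\,
\log^{7/2}\frac{2ad\kappa}{\theta\varepsilon}\Big)
\end{equation}
rounds (Theorem~\ref{thm:main}). Conversely, this task requires $\Omega(1/(\theta+\varepsilon))$ rounds, even with unlimited messages and local computation (Theorem~\ref{thm:lower}). Thus accuracy has a polylogarithmic cost, whereas closeness to the v-GNE has a polynomial cost. Without the sign structure of capacity constraints, no bound like \eqref{eq:main} is possible (Proposition~\ref{prop:sign}).

The main tool is a substitute for the Euclidean projection onto the feasible set. It cuts a demand only when a resource used by that demand is exhausted, and its Lipschitz constant is arbitrarily close to one. Unlike the projection, it can be evaluated locally to high accuracy.

\subsection{Literature Review}
Games with shared constraints go back to Rosen \cite{rosen}; see \cite{fk} for a survey and \cite{ntf} for parametrizations of non-variational equilibria. Methods for the v-GNE include operator splitting \cite{yp} and recent schemes for nonlinear constraints \cite{lpal,tlb}. Linear rates are known for equality constraints of full row rank \cite{bbg} and for affine inequalities \cite{ml}. For optimization with coupled equalities, the optimal first-order complexity grows polynomially with the condition numbers of the constraints and of the network \cite{yar}. By Theorem~\ref{thm:lower}, no linear rate of convergence to the v-GNE can be uniform over networks.

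The closest works are \cite{yhe,yin}. The first treats shared equalities and asks how sparsity and graph structure affect communication. The second treats quadratic games with linear inequalities $A\z\le\mathbf b$. It proves convergence under a condition on the limit, through an input-to-state stability (ISS) estimate whose decay rate vanishes with $\lambda_{\min}(AA^\top)$. We use a different algorithm, for which an ISS estimate holds with constants independent of the network. To our knowledge, \eqref{eq:main} is the first polylogarithmic bound for these games that is uniform over networks.

When costs are uncoupled, a GNE is just a maximal feasible allocation below the agents' demands. It is known that maximal fractional packings \cite{as} and approximately optimal packings \cite{kmw} can be found locally. The difficulty here is that demands react to the allocation, possibly strongly and without a potential function. Our outer loop is the usual contraction argument for a perturbed projection method, as in \cite{ns}. Our geometric scales recall cost scaling \cite{gt}, although here all scales are solved together and act on one another. The lower bounds use the standard indistinguishability argument of distributed computing \cite{linial}.

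%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $\e_j$ for a unit coordinate vector. Inequalities, the positive part $x^+$, and scalar functions act on vectors entrywise. The norm $\|\cdot\|$ is Euclidean, and $\av{x}:=\|x\|/\sqrt n$ for $x\in\R^n$. For $S\subseteq[n]$, vectors in $\R^S$ are extended by zeros when needed. A function on $\R^S$ is applied to $x\in\R^n$ by restricting $x$ to $S$.

\subsection{Problem Formulation}
The coordinates of $\z\in\R^n_{\ge0}$ are partitioned into blocks $I_1,\dots,I_N$. Agent $v$ controls the block $I_v$ and has the cost $f_v(\z)$. Constraint $i\in[p]$ has a nonempty support $S_i\subseteq[n]$ and is given by $g_i:\R^{S_i}_{\ge0}\to\R$. The feasible set is
\begin{equation*}
\Omega=\{\z\ge0 \mid g_i(\z)\le0\ \text{ for all } i\in[p]\}.
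\end{equation*}
An upper bound on one coordinate is a constraint with $|S_i|=1$. With the other blocks fixed, agent $v$ solves
\begin{equation}\label{eq:gnep}
\min_{\z_{I_v}} f_v(\z)\quad\text{subject to}\quad \z\in\Omega .
\end{equation}

\begin{assumption}[Capacity constraints]\label{ass:cap}
We have $\Omega\subseteq[0,1]^n$, and there are $a,d\ge1$ such that:
\begin{enumerate}[(i)]
\item each $g_i$ is convex and continuously differentiable, $g_i(0)\le0$, and $1\le\partial_jg_i\le a$ for $j\in S_i$;
\item $|S_i|\le d$ for all $i$, and each coordinate lies in at most $d$ supports;
\item each support contains at most one coordinate of each agent.
\end{enumerate}
\end{assumption}
Part (iii) is automatic for scalar decisions, as in rate allocation on fixed routes. It also holds in network Cournot games with box constraints \cite{yp}, where a firm chooses one quantity per market. Constraints may be redundant or linearly dependent, and no Slater point is needed.

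The pseudo-gradient $F$ has the entries $F_j=\partial_jf_v$, $j\in I_v$.
\begin{assumption}[Strong monotonicity]\label{ass:mon}
Each $f_v$ is differentiable in its own block. There are $L\ge\delta>0$ such that, for all $\z,\z'\in[0,1]^n$,
\begin{gather*}
\ip{F(\z)-F(\z')}{\z-\z'}\ge\delta\|\z-\z'\|^2,\\
\|F(\z)-F(\z')\|\le L\|\z-\z'\|,\qquad \|F(\z)\|_\infty\le L .
\end{gather*}
\end{assumption}
We put $\kappa:=L/\delta$ and $D:=ad$. Both assumptions are in force until the end of Section~\ref{sec:alg}.

Two agents are \emph{neighbors} if they share a constraint or if the cost of one depends on the decision of the other. Each agent knows its own cost, the constraints in which it takes part, and $a,d,\delta,L$. In one \emph{round}, every agent sends a message to each neighbor and then computes locally.

\subsection{Generalized Nash Equilibrium and Blocked Coordinates}
\begin{definition}
A point of $\Omega$ is a \emph{GNE} if its block $I_v$ solves \eqref{eq:gnep} for every $v$. The \emph{v-GNE} is the unique $\bar\z\in\Omega$ with $\ip{F(\bar\z)}{w-\bar\z}\ge0$ for all $w\in\Omega$. A coordinate $j$ is \emph{blocked} at $\z\in\Omega$ if $g_i(\z)=0$ for some $i$ with $j\in S_i$.
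\end{definition}
Under a constraint qualification, the v-GNE is the GNE whose KKT multipliers can be chosen equal across agents \cite{fk}. A general GNE requires much less.

\begin{lemma}\label{lem:gne}
Let $\z\in\Omega$. Suppose that $z_j=0$ whenever $F_j(\z)>0$, and that $j$ is blocked whenever $F_j(\z)<0$. Then $\z$ is a GNE.
\end{lemma}
\begin{proof}
Let $w\in\Omega$ differ from $\z$ only on $I_v$. If $j\in I_v$ is blocked, then $w_j\le z_j$ by Assumption~\ref{ass:cap}(i) and (iii). Hence $F_j(\z)(w_j-z_j)\ge0$ for all $j\in I_v$. Monotonicity of $F$ makes $f_v$ convex in its own block, so $f_v(w)\ge f_v(\z)$.
\end{proof}

We handle the constraints through the sets
\begin{equation*}
C_i:=\{x\in\R^{S_i}\mid g_i(x^+)\le0\}.
\end{equation*}
Each $C_i$ is closed and convex and contains $0$. It is also \emph{downward closed}: $x'\le x\in C_i$ implies $x'\in C_i$. Let $P_i$ be the projection onto $C_i$, and call $E_i(x):=x-P_i(x)$ the \emph{excess}. The map $E_i$ is continuous and monotone, and
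\begin{equation}\label{eq:proj}
\ip{E_i(x)}{w-P_i(x)}\le0\qquad\text{for all } w\in C_i .
\end{equation}
Equivalently, $\|E_i(x)\|^2\le\ip{E_i(x)}{x-w}$ for all $w\in C_i$.

\begin{lemma}[Properties of the excess]\label{lem:excess}
Let $x,x'\in\R^{S_i}$ and $j\in S_i$.
\begin{enumerate}[(a)]
\item $E_i(x)\ge0$.
\item $E_i(x)_j>0$ if and only if $x_j>0$ and $g_i(x^+)>0$.
\item Let $r>0$, $x'\ge x-(r/D)\one$ and $x'_j\ge x_j+r$. If $E_i(x)_j>0$, then $E_i(x')_j>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\pi=P_i(x)$ and $\nu=x-\pi$. Taking $w=\pi-\e_j$ in \eqref{eq:proj} gives (a).

For (b), first let $\nu_j>0$. Then $x\notin C_i$. If $x_j\le0$, the point $w=\pi+\nu_j\e_j$ has the same positive part as $\pi$, so it lies in $C_i$ and contradicts \eqref{eq:proj}. Conversely, let $x_j>0$ and $x\notin C_i$, and suppose that $\nu_j=0$. Then $\pi_j=x_j$, and $\nu_l>0$ for some $l\ne j$. The point $w=\pi-x_j\e_j+(x_j/a)\e_l$ satisfies
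\begin{equation*}
g_i(w^+)\le g_i(\pi^+)-x_j+a\,(x_j/a)\le0 .
\end{equation*}
But $\ip{\nu}{w-\pi}=\nu_lx_j/a>0$, which contradicts \eqref{eq:proj}.

For (c), part (b) gives $x_j>0$ and $g_i(x^+)>0$. Hence $x'_j>0$ and
\begin{equation*}
g_i\big((x')^+\big)\ge g_i(x^+)+r-a(d-1)r/D>0 .
\end{equation*}
Now apply (b) to $x'$.
\end{proof}

\subsection{Accelerated Proximal Gradient Method}
We use the following standard result.
\begin{proposition}[\cite{beck}, Theorem 10.42]\label{prop:fista}
Let $H=\phi+h$ on a Euclidean space, where $\phi$ is $\sigma$-strongly convex with $M$-Lipschitz gradient and $h$ is proper, closed and convex. Let $\lambda^\star$ minimize $H$, and put $Q=M/\sigma$ and $\beta=(\sqrt Q-1)/(\sqrt Q+1)$. Starting from $\lambda=\mu=0$, repeat
\begin{gather*}
\hat\lambda\leftarrow\operatorname{prox}_{h/M}\big(\mu-\nabla\phi(\mu)/M\big),\\
\mu\leftarrow\hat\lambda+\beta(\hat\lambda-\lambda),\qquad
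\lambda\leftarrow\hat\lambda .
\end{gather*}
After $J$ steps, $H(\lambda)-H(\lambda^\star)$ is at most
\begin{equation*}
(1-Q^{-1/2})^J\Big(H(0)-H(\lambda^\star)+\frac\sigma2\|\lambda^\star\|^2\Big).
\end{equation*}
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Layered Distributed Algorithm}\label{sec:alg}
Let $\gamma:=\delta/L^2$ and define the \emph{demand map}
\begin{equation*}
Y(\z):=(\z-\gamma F(\z))^+ .
\end{equation*}
It sends $[0,1]^n$ into $[0,2]^n$. Its squared Lipschitz constant is at most $1-2\gamma\delta+\gamma^2L^2=1-\kappa^{-2}$.

Suppose that a rule $R$ reduces each demand vector to a feasible point and reduces only blocked coordinates. By Lemma~\ref{lem:gne}, every fixed point of $R\circ Y$ is then a GNE. Familiar rules of this kind expand distances too much. For $z_1+z_2\le1$, both priority and max-min rationing equal $y\mapsto(y_1,1-y_1)$ on an open set. Their Lipschitz constant is therefore at least $\sqrt2$, and the contraction argument covers only $\kappa<\sqrt2$. We construct a rule whose constant is close to one.

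Fix $\theta\in(0,1]$, put $\eta:=\theta^2/(4\kappa^2)\le1/4$, and for $k\ge0$ let
\begin{equation}\label{eq:par}
\begin{aligned}
r_k&:=\eta\,2^{-k}, & c_k&:=(1+1/D)\,r_k,\\
\eta_k&:=\frac{\eta}{(k+1)^2}, & \sigma_k&:=\frac{\eta_k}{4dD^2}.
\end{aligned}
\end{equation}
Note that $\sum_{k\ge1}\eta_k\le\eta$. For $k\ge1$ define the saturation
\begin{equation*}
\psi_k(s):=\min\{\eta_ks^+,\,c_k\}.
\end{equation*}

Fix a demand $y\in[0,2]^n$ and a depth $K\ge0$. Each constraint $i$ has a vector $\lambda_i^k\in\R^{S_i}$ in each \emph{layer} $k=0,\dots,K$. An array $\lambda=(\lambda_i^k)$ determines the tail sums
\begin{equation*}
s^k:=\sum_{l=k}^K\sum_{i=1}^p\lambda_i^l\ \in\R^n
\end{equation*}
and the \emph{tentative decisions}
\begin{equation}\label{eq:x}
x^k(\lambda):=y-r_k\one-s^0-\sum_{l=1}^k\psi_l(s^l).
\end{equation}
Since $r_{k-1}-r_k=r_k$, consecutive layers satisfy
\begin{equation}\label{eq:step}
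x^k-x^{k-1}=r_k\one-\psi_k(s^k)\ \in\ [-r_k/D,\ r_k]^n .
\end{equation}
We seek an array that satisfies the \emph{balance equations}
\begin{equation}\label{eq:bal}
\sigma_k\lambda_i^k=E_i\big(x^k(\lambda)\big)\qquad\text{for all } i,k .
\end{equation}

Each layer thus enforces the constraints by a soft penalty. The penalty weights $1/\sigma_k$ grow only polynomially in $k$, which keeps \eqref{eq:bal} well conditioned. The violations will nevertheless decay geometrically. The asymmetry in \eqref{eq:step} ensures that one advancing coordinate can use up all the capacity freed by the others.

Algorithm~\ref{alg:main} alternates between updating the demand and solving \eqref{eq:bal}. It uses
\begin{equation}\label{eq:MQ}
M:=2d(K+1),\quad Q:=\frac{M}{\sigma_K},\quad
\beta:=\frac{\sqrt Q-1}{\sqrt Q+1}.
\end{equation}
In the listing, $j$ ranges over $I_v$, $i$ over the constraints of agent $v$, and $k$ over $0,\dots,K$.

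\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\theta$ and integers $K,J,T$. Set $z_j^0\leftarrow0$.
\FOR{$t=0,\dots,T-1$}
\STATE Exchange the decisions $z_j^t$ with the neighbors.
\STATE $y_j\leftarrow Y(\z^t)_j$, \ $\lambda_i^k\leftarrow0$, \ $\mu_i^k\leftarrow0$.
\FOR{$J$ steps}
\STATE Exchange the values $x_j^k(\mu)$ with the neighbors.
\STATE $\hat\lambda_i^k\leftarrow M^{-1}E_i\big((M-\sigma_k)\mu_i^k+x^k(\mu)\big)$.
\STATE $\mu_i^k\leftarrow\hat\lambda_i^k+\beta(\hat\lambda_i^k-\lambda_i^k)$, \ $\lambda_i^k\leftarrow\hat\lambda_i^k$.
\ENDFOR
\STATE $z_j^{t+1}\leftarrow\min\{1,\,x_j^K(\lambda)^+\}$.
\ENDFOR
\end{algorithmic}
\caption{Layered rationing at agent $v$}
\label{alg:main}
\end{algorithm}

The algorithm takes $T(J+1)$ rounds, and a message carries at most $K+1$ numbers per coordinate. Only actual and tentative decisions are sent. Every agent on constraint $i$ stores its own copies of $\lambda_i^k$ and $\mu_i^k$. These copies coincide because they start equal and receive the same inputs, as observed for multipliers in \cite{yhe,yin}. They are auxiliary variables and need not be KKT multipliers of the game. Line~7 is a projection in dimension at most $d$.

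\begin{lemma}\label{lem:inner}
The equations \eqref{eq:bal} have a unique solution $\lambda^\star$, and $\lambda^\star\ge0$. Put $R_K(y):=x^K(\lambda^\star)$. The array $\lambda$ produced by the inner loop satisfies
\begin{equation*}
\av{x^K(\lambda)-R_K(y)}\le\sqrt{8Q}\;e^{-J/(2\sqrt Q)} .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\Psi_k(s):=\int_0^s\psi_k$, and let $h_i(u):=\sup_{w\in C_i}\ip uw$ be the support function of $C_i$. Define $H_K:=\phi+\sum_{i,k}h_i(\lambda_i^k)$, where
\begin{align*}
\phi(\lambda):={}&\frac12\|s^0\|^2+\sum_{k=1}^K\sum_{j=1}^n\Psi_k(s_j^k)\\
&+\sum_{i,k}\Big(\frac{\sigma_k}2\|\lambda_i^k\|^2-\ip{\lambda_i^k}{y-r_k\one}\Big).
\end{align*}
The function $\phi$ is $\sigma_K$-strongly convex. Since $\lambda_i^k$ enters $s^l$ exactly when $l\le k$,
\begin{equation}\label{eq:grad}
\nabla_{\lambda_i^k}\phi=\sigma_k\lambda_i^k-x^k_{S_i}.
\end{equation}
Thus $\lambda$ minimizes $H_K$ if and only if $x^k_{S_i}-\sigma_k\lambda_i^k\in\partial h_i(\lambda_i^k)$ for all $i,k$. This says that $x^k_{S_i}-\sigma_k\lambda_i^k$ is a point of $C_i$ with outer normal $\lambda_i^k$, which is \eqref{eq:bal}. Existence and uniqueness follow, and $\lambda^\star\ge0$ by Lemma~\ref{lem:excess}(a).

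The entries of $s^k$ are sums of disjoint groups of at most $d(K+1)$ entries of $\lambda$. Hence $\lambda\mapsto s^k$ has norm at most $\sqrt{d(K+1)}$. It follows that $\nabla\phi$ has Lipschitz constant at most $(1+\eta)d(K+1)+\sigma_0\le M$, and that
\begin{equation}\label{eq:xlip}
\|x^K(\lambda)-x^K(\lambda')\|\le2\sqrt{d(K+1)}\,\|\lambda-\lambda'\| .
\end{equation}
Moreau's identity gives $\operatorname{prox}_{h_i/M}(u)=M^{-1}E_i(Mu)$. By \eqref{eq:grad}, the inner loop is therefore the iteration of Proposition~\ref{prop:fista} for $H_K$.

We have $H_K(0)=0$. Since $h_i$, $\Psi_k$ and $\lambda^\star$ are nonnegative, and $\frac12\|s^0\|^2-\ip{s^0}y\ge-\frac12\|y\|^2\ge-2n$,
\begin{equation*}
H_K(\lambda^\star)\ge-2n+\frac{\sigma_K}2\|\lambda^\star\|^2 .
\end{equation*}
Proposition~\ref{prop:fista} and strong convexity now give
\begin{equation*}
\frac{\sigma_K}2\|\lambda-\lambda^\star\|^2\le2n\,e^{-J/\sqrt Q}.
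\end{equation*}
Combining this with \eqref{eq:xlip} proves the bound.
\end{proof}

\subsection{Convergence of the Layers}
In this subsection, $\lambda$, $s^k$ and $x^k$ refer to the solution of \eqref{eq:bal}. The first two lemmas hold entry by entry, which is why the size of the network plays no role.

\begin{lemma}[Geometric decay of the excess]\label{lem:decay}
We have $0\le s^0\le2\cdot\one$, and
\begin{equation*}
\|E_i(x^k)\|_\infty\le r_{k+1}/D\qquad\text{for all } i \text{ and } 0\le k\le K .
\end{equation*}
\end{lemma}
\begin{proof}
If $s_j^0>0$, then $E_i(x^k)_j>0$ for some $i,k$. Lemma~\ref{lem:excess}(b) and \eqref{eq:x} give $0<x_j^k\le y_j-s_j^0$, so $s_j^0<2$. In particular,
\begin{equation*}
\|E_i(x^0)\|_\infty=\sigma_0\|\lambda_i^0\|_\infty\le2\sigma_0\le r_1/D .
\end{equation*}

Let $k\ge1$ and assume the bound for $k-1$. The point $w:=x^{k-1}_{S_i}-(r_k/D)\one$ lies below $P_i(x^{k-1})$, so $w\in C_i$. Put $\nu:=E_i(x^k)$. By \eqref{eq:proj} and \eqref{eq:step},
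\begin{equation*}
\|\nu\|^2\le\ip{\nu}{x^k-w}=\sum_{j\in S_i}\nu_j\big(c_k-\psi_k(s_j^k)\big).
\end{equation*}
Since $\lambda\ge0$, we have $s_j^k\ge\nu_j/\sigma_k$. As $\eta_k/\sigma_k=4dD^2$, each summand is at most
\begin{equation*}
\nu_j\,(c_k-4dD^2\nu_j)^+\le\frac{c_k^2}{16dD^2}.
\end{equation*}
There are at most $d$ summands and $c_k\le2r_k$. Hence $\|\nu\|\le c_k/(4D)\le r_{k+1}/D$.
\end{proof}

\begin{lemma}[Persistence of contact]\label{lem:contact}
For each coordinate $j$, at least one of the following holds:
\begin{enumerate}[(a)]
\item $x_j^K=y_j-r_K$;
\item $x_j^K>0$, and $g_i((x^K)^+)>0$ for some $i$ with $j\in S_i$.
\end{enumerate}
In particular, $-r_K\one\le x^K\le y$.
\end{lemma}
\begin{proof}
If $s_j^0=0$, then $s_j^k=0$ for all $k$, and \eqref{eq:x} gives (a). Otherwise let $k$ be the last layer in which $(\lambda_i^k)_j>0$ for some $i$, and fix such an $i$. Suppose that $k<K$. Then $s_j^{k+1}=0$, so \eqref{eq:step} gives
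\begin{equation*}
x_j^{k+1}=x_j^k+r_{k+1},\qquad x^{k+1}\ge x^k-(r_{k+1}/D)\one .
\end{equation*}
By Lemma~\ref{lem:excess}(c), $E_i(x^{k+1})_j>0$, which contradicts the choice of $k$. Hence $k=K$, and (b) follows from Lemma~\ref{lem:excess}(b). The bound $x^K\le y$ is immediate from \eqref{eq:x}.
\end{proof}

\begin{lemma}[Almost nonexpansiveness]\label{lem:lip}
For all $y,y'\in[0,2]^n$,
\begin{equation*}
\|R_K(y)-R_K(y')\|\le\sqrt{1+\eta/2}\;\|y-y'\| .
\end{equation*}
\end{lemma}
\begin{proof}
A tilde denotes the difference between the values of a quantity at $y$ and at $y'$. In particular, $\tilde\psi_k$ is the difference of the vectors $\psi_k(s^k)$. By \eqref{eq:bal} and monotonicity of $E_i$, we have $\ip{\tilde\lambda_i^k}{\tilde x^k}\ge0$. Add these inequalities and sum by parts, using $s^{K+1}:=0$ and \eqref{eq:step}:
\begin{equation*}
0\le\sum_{k=0}^K\ip{\tilde s^k-\tilde s^{k+1}}{\tilde x^k}
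=\ip{\tilde s^0}{\tilde x^0}-\sum_{k=1}^K\ip{\tilde s^k}{\tilde\psi_k}.
\end{equation*}
The function $\psi_k$ is nondecreasing and $\eta_k$-Lipschitz, so $\ip{\tilde s^k}{\tilde\psi_k}\ge\|\tilde\psi_k\|^2/\eta_k$. Put $q:=\sum_{k=1}^K\tilde\psi_k$. By the Cauchy--Schwarz inequality and $\sum_{k\ge1}\eta_k\le\eta$,
\begin{equation*}
\ip{\tilde s^0}{\tilde x^0}\ge\sum_{k=1}^K\frac{\|\tilde\psi_k\|^2}{\eta_k}\ge\frac{\|q\|^2}{\eta}.
\end{equation*}
Since $\tilde y=\tilde x^0+\tilde s^0$, it follows that
\begin{equation*}
\|\tilde y\|^2\ge\|\tilde x^0\|^2+\frac2\eta\|q\|^2 .
\end{equation*}
Finally $\tilde x^K=\tilde x^0-q$, and Cauchy--Schwarz gives
$(\|\tilde x^0\|+\|q\|)^2\le(1+\eta/2)\|\tilde y\|^2$.
\end{proof}

We can now let the depth tend to infinity.

\begin{lemma}[The rationing map]\label{lem:R}
For every $y\in[0,2]^n$, the limit $R(y):=\lim_{K\to\infty}R_K(y)$ exists, and:
\begin{enumerate}[(a)]
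\item $\av{R_K(y)-R(y)}\le120\,d^2D^2(K+2)^3\,2^{-K}$;
\item $R(y)\in\Omega$ and $R(y)\le y$;
\item if $R(y)_j<y_j$, then $j$ is blocked at $R(y)$;
\item $R$ is $\sqrt{1+\eta/2}$-Lipschitz;
\item $\ip{y-R(y)}{w-R(y)}\le4\eta n$ for all $w\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Append a zero layer to the solution of depth $K$, and call the result $\lambda'$. The decisions $x^0,\dots,x^K$ are unchanged, and $x^{K+1}(\lambda')=x^K+r_{K+1}\one$. The optimality conditions for $H_{K+1}$ therefore hold at $\lambda'$ in all layers $k\le K$. In the new layer $\partial h_i(0)=C_i$, so by \eqref{eq:grad} we may choose the subgradient block
\begin{equation*}
P_i(x^K)-x^{K+1}_{S_i}(\lambda')=-E_i(x^K)-r_{K+1}\one .
\end{equation*}
By Lemma~\ref{lem:decay}, its entries have modulus at most $r_K$. As $\sum_i|S_i|\le dn$, the function $H_{K+1}$ has a subgradient of norm at most $r_K\sqrt{dn}$ at $\lambda'$. By strong convexity, $\lambda'$ is within $r_K\sqrt{dn}/\sigma_{K+1}$ of the minimizer. Using \eqref{eq:xlip} at depth $K+1$ and then \eqref{eq:par},
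\begin{align*}
\av{R_{K+1}(y)-R_K(y)}&\le r_{K+1}+2d\sqrt{K+2}\,\frac{r_K}{\sigma_{K+1}}\\
&\le9\,d^2D^2(K+2)^3\,2^{-K}.
\end{align*}
These increments are summable, so the limit exists. The bound (a) follows from $K+2+m\le(K+2)(1+m/2)$ and $\sum_{m\ge0}(1+m/2)^32^{-m}=51/4$.

(b) Lemma~\ref{lem:contact} gives $0\le R(y)\le y$. Lemma~\ref{lem:decay} gives $E_i(R(y))=0$ for all $i$. Hence $R(y)\in\Omega$.

(c) For all large $K$, alternative (a) of Lemma~\ref{lem:contact} fails. Some fixed $i$ with $j\in S_i$ therefore has $g_i(R_K(y)^+)>0$ for infinitely many $K$. Thus $g_i(R(y))\ge0$, and equality holds by feasibility.

(d) This follows from Lemma~\ref{lem:lip}.

(e) Fix $K$. Since $w_{S_i}\in C_i$, \eqref{eq:proj} and \eqref{eq:bal} give $\ip{\lambda_i^k}{w-x^k}\le0$. By \eqref{eq:step}, $x^k-x^K\le\eta\one$. Together with Lemma~\ref{lem:decay}, this yields
\begin{equation*}
\ip{s^0}{w-x^K}\le\sum_{i,k}\ip{\lambda_i^k}{x^k-x^K}\le\eta\ip{s^0}{\one}\le2\eta n .
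\end{equation*}
By \eqref{eq:x}, the entries of $y-x^K-s^0$ lie between $0$ and $r_K+\sum_{k=1}^Kc_k\le2\eta$. By Lemma~\ref{lem:contact}, $w-x^K\le(1+r_K)\one$. Therefore
\begin{equation*}
\ip{y-x^K}{w-x^K}\le2\eta n+2\eta n(1+r_K).
\end{equation*}
Let $K\to\infty$.
\end{proof}

\subsection{Input-to-State Stability of the Selected Equilibrium}
The errors due to a finite depth and a finite inner loop act as an input to the iteration of $R\circ Y$. The following estimate has constants that depend only on $\kappa$.

\begin{lemma}\label{lem:iss}
The map $R\circ Y$ has a unique fixed point $\z^\star$ in $[0,1]^n$. It is a GNE, and $\av{\z^\star-\bar\z}\le\theta$. Every sequence in $[0,1]^n$ with $\z^{t+1}=R(Y(\z^t))+u^t$ satisfies, for $t\ge1$,
\begin{equation*}
\av{\z^t-\z^\star}\le e^{-t/(4\kappa^2)}\av{\z^0-\z^\star}
+4\kappa^2\max_{\tau<t}\av{u^\tau}.
\end{equation*}
\end{lemma}
\begin{proof}
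By Lemma~\ref{lem:R}(b) and (d), $R\circ Y$ maps $[0,1]^n$ into $\Omega$, with squared Lipschitz constant at most
\begin{equation*}
\Big(1+\frac\eta2\Big)\Big(1-\frac1{\kappa^2}\Big)
\le1-\frac7{8\kappa^2}\le\Big(1-\frac1{4\kappa^2}\Big)^2 .
\end{equation*}
The contraction principle gives $\z^\star\in\Omega$, and summing a geometric series gives the last assertion.

Put $y:=Y(\z^\star)$, so that $\z^\star=R(y)\le y$. If $F_j(\z^\star)>0$ and $z_j^\star>0$, then $y_j<z_j^\star$, which is impossible. If $F_j(\z^\star)<0$, then $y_j>z_j^\star$, and $j$ is blocked by Lemma~\ref{lem:R}(c). By Lemma~\ref{lem:gne}, $\z^\star$ is a GNE.

Write $y=\z^\star-\gamma F(\z^\star)+\zeta$. Then $\zeta\ge0$, and $\zeta_j>0$ only if $y_j=0$, in which case $z_j^\star=0$. Hence $\ip{\zeta}{\bar\z-\z^\star}\ge0$. Strong monotonicity, the definition of $\bar\z$, and Lemma~\ref{lem:R}(e) give
\begin{align*}
\gamma\delta\|\z^\star-\bar\z\|^2
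&\le\ip{-\gamma F(\z^\star)}{\bar\z-\z^\star}\\
&\le\ip{y-\z^\star}{\bar\z-\z^\star}\le4\eta n .
\end{align*}
Since $\gamma\delta=\kappa^{-2}$ and $4\eta=\theta^2\kappa^{-2}$, we obtain $\av{\z^\star-\bar\z}\le\theta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:cap} and~\ref{ass:mon} hold, and let $\theta\in(0,1]$. There is a GNE $\z^\star$ with $\av{\z^\star-\bar\z}\le\theta$ that has the following property. For every $\varepsilon\in(0,1]$, Algorithm~\ref{alg:main}, with $K,J,T$ depending only on $a,d,\kappa,\theta,\varepsilon$, returns a point with
\begin{equation*}
\av{\z^T-\z^\star}\le\varepsilon
\end{equation*}
after at most
\begin{equation*}
C\,a\,d^2\kappa^3\,\theta^{-1}\Lambda^{7/2}
\quad\text{rounds},\qquad
\Lambda:=\log\frac{2ad\kappa}{\theta\varepsilon},
\end{equation*}
where $C$ is an absolute constant. Messages carry $O(\Lambda)$ numbers per coordinate, and each agent evaluates its gradient $O(\kappa^2\log(2/\varepsilon))$ times.
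\end{theorem}
\begin{proof}
Take $\z^\star$ from Lemma~\ref{lem:iss}; it does not depend on $\varepsilon$. Put $\xi:=\varepsilon/(16\kappa^2)$. Let $K$ be the least nonnegative integer with $120\,d^2D^2(K+2)^32^{-K}\le\xi$, and let
\begin{equation*}
J:=\Big\lceil2\sqrt Q\,\log\frac{\sqrt{8Q}}{\xi}\Big\rceil,\qquad
T:=\Big\lceil4\kappa^2\log\frac2\varepsilon\Big\rceil .
\end{equation*}
By Lemmas~\ref{lem:inner} and~\ref{lem:R}(a), the vector $x^K(\lambda)$ in Line~10 is within $2\xi$ of $R(Y(\z^t))$ in the norm $\av{\cdot}$. Clipping to $[0,1]^n$ does not increase this error, because $R(Y(\z^t))\in[0,1]^n$. Lemma~\ref{lem:iss} gives
\begin{equation*}
\av{\z^T-\z^\star}\le\varepsilon/2+8\kappa^2\xi=\varepsilon .
\end{equation*}
Finally, $K=O(\Lambda)$, and by \eqref{eq:par} and \eqref{eq:MQ},
\begin{equation*}
Q=32\,a^2d^4\kappa^2\theta^{-2}(K+1)^3 .
\end{equation*}
Thus $J=O(ad^2\kappa\,\theta^{-1}\Lambda^{5/2})$ and $T=O(\kappa^2\Lambda)$. The number of rounds is $T(J+1)$.
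\end{proof}

\begin{remark}\label{rem:sup}
If the agents know $n$, they can replace $\varepsilon$ by $\varepsilon/\sqrt n$. Every coordinate is then within $\varepsilon$ of $\z^\star$ after $O(\log^{7/2}(2n/\varepsilon))$ rounds, for fixed $a,d,\kappa,\theta$. The point $(\z^T-\varepsilon\one)^+$ lies below $\z^\star$, so it is exactly feasible, and it is within $2\varepsilon$ of $\z^\star$ in every coordinate.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds on a Path}
The algorithms in this section may be randomized, may know the graph, and may send messages of any size, including multipliers. We use only one fact: after $t$ rounds, the joint law of the outputs of a set of agents depends only on the data of agents within distance $t$ of that set.

Let $n\ge2$ be even. Place $n$ agents with scalar decisions on a path, with
\begin{equation}\label{eq:path}
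f_j=\tfrac12(z_j-y_j)^2,\qquad z_i+z_{i+1}\le1\quad(1\le i<n).
\end{equation}
For $y\in[0,1]^n$, both assumptions hold with $a=\kappa=1$ and $d=2$. The matrix of shared constraints has full row rank, as required in \cite{yin}.

\begin{theorem}\label{thm:lower}
For every algorithm that uses fewer than $n/2$ rounds, there is a game \eqref{eq:path} on which its output $\hat\z$ satisfies
\begin{equation*}
\mathbb E\,\av{\hat\z-\bar\z}\ge\frac1{12n}.
\end{equation*}
Consequently, let $\theta\ge0$ and $\varepsilon>0$. An algorithm that, on all games \eqref{eq:path}, gets within $\varepsilon$ of some GNE lying within $\theta$ of the v-GNE needs at least $\frac1{24(\theta+\varepsilon)}-1$ rounds in the worst case.
\end{theorem}
\begin{proof}
For $\omega\in\{0,1\}$, take $y_1=(3+\omega)/4$, $y_n=3/4$, and $y_j=1$ otherwise. Define, for $j\in[n]$ and $i\in[n-1]$,
\begin{equation*}
\bar z_j=\frac12+\frac{(-1)^{j-1}\omega}{4n},\qquad
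\ell_i=\frac14+\frac{(-1)^{i-1}(n-i)\,\omega}{4n}.
\end{equation*}
All shared constraints are tight at $\bar\z$, and all $\bar z_j$ and $\ell_i$ are positive. With $\ell_0=\ell_n:=0$, substitution gives $y_j-\bar z_j=\ell_{j-1}+\ell_j$ for every $j$. Hence $\bar\z$ is the v-GNE, with common multipliers $\ell$.

The two games differ only in the cost of agent $1$. The outputs of the agents $j>n/2$ therefore have the same law in both. Restricted to these agents, the two v-GNEs are at Euclidean distance $\sqrt{n/2}/(4n)$. By the triangle inequality, the expected error is at least half of this in one of the games. Dividing by $\sqrt n$ gives $1/(8\sqrt2\,n)\ge1/(12n)$.

For the second statement, the output is within $\theta+\varepsilon$ of $\bar\z$. Apply the first statement with the largest even $n<1/(12(\theta+\varepsilon))$. If there is no such $n\ge2$, the claim is trivial.
\end{proof}

The case $\theta=0$ is the computation of the v-GNE. For $\varepsilon\le\theta$, the theorem shows that the factor $1/\theta$ in Theorem~\ref{thm:main} is optimal up to logarithms. In terms of the network size, accuracy $1/(13n)$ can require $n/2$ rounds for the v-GNE. For fixed $a,d,\kappa$, a GNE is reached to any inverse polynomial accuracy in $O(\log^{7/2}n)$ rounds.

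The next example shows that the signs in Assumption~\ref{ass:cap}(i) cannot be made arbitrary.

\begin{proposition}\label{prop:sign}
On the same path, let $f_j=\frac12(z_j-1)^2$, with the constraints $z_i-z_{i+1}\le0$ for $i<n$ and $z_n\le b$. Suppose that only agent $n$ knows $b\in\{\frac12,1\}$. For every algorithm using fewer than $n/2$ rounds, there is a value of $b$ for which the expected $\av{\cdot}$-distance from its output to the set of GNEs is at least $1/6$.
\end{proposition}
\begin{proof}
Each agent prefers the upper end of its feasible interval, so $b\one$ is the only GNE. The outputs of the first $n/2$ agents have a law independent of $b$. As in the previous proof, the expected error is at least $1/(4\sqrt2)>1/6$ for one value of $b$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
In strongly monotone games with sparse capacity constraints, accepting a non-variational equilibrium lowers the worst-case number of rounds from $\Omega(1/\varepsilon)$ to a power of $\log(1/\varepsilon)$, uniformly over networks. The saving persists when the equilibrium must lie within any fixed distance of the v-GNE. We have not optimized the exponent $7/2$ or the powers of $d$ and $\kappa$. The result does not cover constraints that involve several coordinates of one agent, since Lemma~\ref{lem:gne} fails there. That case remains open, as does the case of mixed signs with a uniform Slater margin.

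\begin{thebibliography}{99}
\bibitem{yhe} S.-A. Yin, M. Hong, and N. Elia, ``Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers,'' arXiv:2608.29388, 2026.
\bibitem{yin} S.-A. Yin, ``Input-to-state stability framework for fully distributed primal--dual dynamics for quadratic GNEPs without multiplier consensus,'' arXiv:2609.06983, 2026.
\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, pp.~520--534, 1965.
\bibitem{fk} F. Facchinei and C. Kanzow, ``Generalized Nash equilibrium problems,'' \emph{Ann. Oper. Res.}, vol.~175, pp.~177--211, 2010.
\bibitem{ntf} K. Nabetani, P. Tseng, and M. Fukushima, ``Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints,'' \emph{Comput. Optim. Appl.}, vol.~48, pp.~423--452, 2011.
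\bibitem{yp} P. Yi and L. Pavel, ``An operator splitting approach for distributed generalized Nash equilibria computation,'' \emph{Automatica}, vol.~102, pp.~111--121, 2019.
\bibitem{lpal} W. Li, L. Pavel, P. J. Antsaklis, and H. Lin, ``On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking,'' arXiv:2611.34757, 2026.
\bibitem{tlb} T. Tatarenko, P. Latafat, and A. Bemporad, ``A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints,'' arXiv:2611.10172, 2026.
\bibitem{bbg} M. Bianchi, E. Benenati, and S. Grammatico, ``Linear convergence in time-varying generalized Nash equilibrium problems,'' arXiv:2304.09593, 2023.
\bibitem{ml} M. Meng and X. Li, ``Linear last-iterate convergence for continuous games with coupled inequality constraints,'' arXiv:2207.13924, 2022.
\bibitem{yar} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.
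\bibitem{as} M. {\AA}strand and J. Suomela, ``Fast distributed approximation algorithms for vertex cover and set cover in anonymous networks,'' in \emph{Proc. ACM SPAA}, 2010.
\bibitem{kmw} F. Kuhn, T. Moscibroda, and R. Wattenhofer, ``The price of being near-sighted,'' in \emph{Proc. ACM-SIAM SODA}, 2006, pp.~980--989.
\bibitem{ns} Y. Nesterov and L. Scrimali, ``Solving strongly monotone variational and quasi-variational inequalities,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~31, pp.~1383--1396, 2011.
\bibitem{gt} A. V. Goldberg and R. E. Tarjan, ``Finding minimum-cost circulations by successive approximation,'' \emph{Math. Oper. Res.}, vol.~15, pp.~430--466, 1990.
\bibitem{linial} N. Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM J. Comput.}, vol.~21, pp.~193--201, 1992.
\bibitem{beck} A. Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.
\end{thebibliography}

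\end{document}
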